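\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\image}{im}
\DeclareMathOperator{\rank}{rk}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm f}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{algorithm*}{Algorithm}

\begin{document}

\title{Perturbation of terminal costs and terminal regions for singular differential-algebraic equations}
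\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual terminal cost in model predictive control of $\ddt(Ex)=Ax+Bu$ is the unconstrained optimal value of a positive definite quadratic cost. We determine how it depends on $[E,A,B]$ under arbitrary perturbations, which may change the rank of $E$, the index and the regularity of the pencil. If $[E,B]$ and $[sE-A,B]$, $\operatorname{Re}s\geq0$, have full row rank, then the terminal cost is Lipschitz continuous in a whole neighbourhood, whatever the index. Otherwise, every nonzero initial value has infinite cost for some arbitrarily close system. In the first case, admissible sublevel sets of the cost may still collapse. We replace them by invariant ellipsoids that contain a common ball, on which the closed loops of all nearby systems, each controlled with its own model, are uniformly exponentially stable.
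\end{abstract}

\section{Introduction}

A differential-algebraic equation (DAE) is often an idealization in which small masses, capacitances or time constants have been set to zero. The rank of its leading matrix and its index then reflect modelling decisions. An arbitrarily small change of the coefficients can alter both, and it can turn a singular pencil into a regular one.

Ilchmann, Witschel, and Worthmann (2022) proposed a model predictive control (MPC) scheme for linear DAEs that may be singular and of higher index. They regularize the DAE, solve a Riccati equation for an equivalent ordinary differential equation (ODE), and pull the solution back. This yields a terminal cost, and one of its sublevel sets serves as the terminal region. The intermediate steps are discontinuous in the data: the dimension of the ODE jumps and its coefficients are unbounded. We ask whether the terminal ingredients inherit this discontinuity.

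For a fixed DAE, the linear-quadratic problem is well understood (Petreczky \& Zhuk, 2017; Reis \& Voigt, 2019). The work closest to our question is the theory of singularly perturbed regulators. It provides expansions of the optimal cost for $E=\diag(I,\varepsilon I)$ as $\varepsilon\downarrow0$ (Kokotovi\'c, Khalil, \& O'Reilly, 1986), also by descriptor methods (Wang, Shi, \& Zhang, 1988; Fridman, 2001). There are extensions to several small parameters on the diagonal (Khalil \& Kokotovi\'c, 1979; Mukaidani, Shimomura, \& Xu, 2002) and to one-parameter matrix families (Kurina, 1993). These results prescribe the form of the perturbation, and with it the splitting into slow and fast variables. Condition numbers for Riccati equations (Kenney \& Hewer, 1990) concern a fixed state dimension and a stabilizing solution. For degenerate Riccati equations, continuity results without a rate are available (Lancaster \& Rodman, 1995, Ch.~11; Stoorvogel \& Saberi, 1996). We are not aware of a quantitative result that covers a full neighbourhood of a general DAE.

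In this paper, we give such a result. On every bounded family of systems with a uniform stabilizability margin, the cost matrix is comparable to $(E^\top E)^{1/2}$ and Lipschitz continuous in the data, and the optimal trajectories do not peak (Theorem~\ref{thm:main}). No structure is imposed on $E$. A rank condition, which allows singular pencils and any index, characterizes the systems that have such a neighbourhood. If it fails, the cost is not even finite throughout a neighbourhood (Theorem~\ref{thm:dichotomy}). Sublevel sets behave worse than the cost itself: under bounded constraints, they collapse when the rank of $E$ is raised by a small perturbation (Proposition~\ref{prop:collapse}). We construct a terminal region that does not (Theorem~\ref{thm:mpc}).

The proofs avoid any separation of time scales. The tools taken from the literature are standard Riccati theory, the matrix corona theorem, and the bound of an impulse response by its Hankel singular values. We use the constancy of the Hamiltonian in the way that the Rellich identity is used for elliptic boundary value problems (Jerison \& Kenig, 1981). The main step is a uniform bound on the \emph{length} of optimal trajectories.

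Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:cost} treats the terminal cost, including the growth of its Lipschitz constant with the dimension. Section~\ref{sec:mpc} treats the terminal region and the closed loop, and Section~\ref{sec:example} contains an example.

\medskip
\textbf{Notation}: $\norm{\cdot}$ is the Euclidean or the spectral norm, and $\norm{\cdot}_2$ is the norm of $\cL^2=\cL^2(\R_{\geq0})$. For a matrix $M$, we write $|M|:=(M^\top M)^{1/2}$. The open right half-plane is $\C_+$, and $H^2$ is its Hardy space. The Laplace transform of a function $f$ is $\hat f$. The all-ones vector is $\mathbf 1$, and inequalities between vectors hold componentwise. Functions that agree almost everywhere are identified, and matrix blocks may be void.

\section{Problem formulation: terminal ingredients for families of DAEs}\label{sec:problem}

Let $\Sigma:=\R^{\ell\times n}\times\R^{\ell\times n}\times\R^{\ell\times m}$, normed by $\norm{\sigma}:=\max\{\norm{E},\norm{[A,B]}\}$ for $\sigma=[E,A,B]$. A \emph{solution} of
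\begin{equation}\label{eq:dae}
 \ddt(Ex(t))=Ax(t)+Bu(t),\qquad (Ex)(0)=Ex^0,
\end{equation}
is a locally integrable pair $(x,u)$ such that $Ex$ is locally absolutely continuous, has the given initial value, and satisfies the equation almost everywhere. Unless stated otherwise, the weight $S=S^\top>0$ is fixed. The \emph{value function} is
\begin{equation}\label{eq:value}
 V_\sigma(x^0):=\inf\left\{\int_0^\infty\begin{pmatrix}x\\u\end{pmatrix}^{\!\top}S\begin{pmatrix}x\\u\end{pmatrix}\dd t\ \middle|\ (x,u)\text{ solves \eqref{eq:dae}}\right\},\qquad x^0\in\R^n,
\end{equation}
with $\inf\emptyset=\infty$. It depends on $x^0$ only through $Ex^0$. The following rank condition will be decisive:
\begin{equation}\label{eq:rank}
 \rank[E,B]=\ell\qquad\text{and}\qquad\forall\,s\in\overline{\C_+}:\ \rank[sE-A,B]=\ell .
\end{equation}
In the terminology of Berger and Reis (2013), it says that the system is completely stabilizable and that $\rank[E,A,B]=\ell$.

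\subsection{The equivalent ODE jumps, but the optimal cost need not}\label{sec:abs}

Consider $\ddt(Ex)=u$ with $S=I$. A singular value decomposition of $E$ splits the problem into trivial parts and scalar problems $d_i\dot z_i=v_i$ with $d_i>0$ and optimal value $d_iz_i(0)^2$. The equivalent ODE has dimension $\rank E$ and coefficients $1/d_i$. Nevertheless,
\[
 V_\sigma(x^0)=(x^0)^\top|E|\,x^0 ,
\]
and $E\mapsto|E|$ is Lipschitz continuous by a theorem of Araki and Yamagami (1981).

For higher index, one might expect less. Let $E=\sum_{i<n}e_ie_{i+1}^\top$, $A=I_n$ and $B=e_n$. This system has index $n$ and satisfies~\eqref{eq:rank}. Adding $\varepsilon e_ne_1^\top$ to $E$ creates $n$ finite eigenvalues, given by $s^n=1/\varepsilon$, of which some are unstable if $\varepsilon>0$. Their time scale is $|\varepsilon|^{1/n}$. We will see that the optimal cost changes only by $O(|\varepsilon|)$.

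\subsection{Model predictive control}

Let $F\in\R^{p\times n}$ and $G\in\R^{p\times m}$ define the constraints
\begin{equation}\label{eq:constraints}
 Fx(t)+Gu(t)\leq\mathbf 1\quad\text{for almost all }t.
\end{equation}
We use the scheme of Ilchmann et al.\ (2022) with horizon $T$, time shift $\delta\in(0,T]$, and a terminal region $\Xf=\Xf+\ker E$. The terminal cost and the terminal constraint thus involve only the well-defined value $(E\bar x)(T)$.

\begin{algorithm*}
For $k=0,1,2,\dots$:
\begin{enumerate}[label={Step \arabic*:},leftmargin=*]
\item Measure $(Ex)(k\delta)$.
\item Minimize $\int_0^T\begin{psmallmatrix}\bar x\\\bar u\end{psmallmatrix}^{\!\top}S\begin{psmallmatrix}\bar x\\\bar u\end{psmallmatrix}\dd t+V_\sigma(\bar x(T))$ over the solutions of the DAE on $[0,T]$ that satisfy $(E\bar x)(0)=(Ex)(k\delta)$, the constraints~\eqref{eq:constraints}, and $\bar x(T)\in\Xf$.
\item Implement the minimizer $(\bar x,\bar u)$ for $\delta$ time units.
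\end{enumerate}
\end{algorithm*}

As in that paper, free components of $x$ are implemented together with $u$. Each system is controlled with its own model: we compare the designs for different models and do not treat a mismatch between model and plant.

\section{Perturbation of the terminal cost}\label{sec:cost}

We measure stabilizability by the half-plane version of the distance to uncontrollability of Eising (1984).

\begin{definition}
The \emph{margin} of $\sigma=[E,A,B]\in\Sigma$ is
\[
 \mu(\sigma):=\inf\bigl\{\norm{y^*[sE-A,B]}\ \big|\ s\in\overline{\C_+},\ y\in\C^\ell,\ \norm{y}=1\bigr\}.
\]
A family $\cF\subseteq\Sigma$ is called \emph{uniformly stabilizable} if it is bounded and $\inf_{\sigma\in\cF}\mu(\sigma)>0$.
\end{definition}

Within such a family, $E$ may have varying rank and arbitrarily small singular values.

\begin{theorem}\label{thm:main}
Let $\cF\subseteq\Sigma$ be uniformly stabilizable. For $\sigma=[E,A,B]\in\cF$ and $x^0\in\R^n$, the infimum in~\eqref{eq:value} is attained by a unique solution $(x_\sigma,u_\sigma)$. This solution is smooth, and $V_\sigma(x^0)=(x^0)^\top P_\sigma x^0$ with a symmetric matrix $P_\sigma$. There are $c,C>0$, depending only on $\cF$ and $S$, such that for all $\sigma,\tilde\sigma\in\cF$, $x^0\in\R^n$ and $t\geq0$:
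\begin{enumerate}[label=(\roman*)]
\item $c\,|E|\leq P_\sigma\leq C\,|E|$;
\item $\norm{(x_\sigma,u_\sigma)(t)}\leq C\mathrm e^{-ct}\norm{x^0}$ \ and \ $\int_0^\infty\norm{(\dot x_\sigma,\dot u_\sigma)}\dd\tau\leq C\norm{x^0}$;
\item $\norm{P_\sigma-P_{\tilde\sigma}}\leq C\norm{\sigma-\tilde\sigma}$;
\item $\norm{(x_\sigma,u_\sigma)-(x_{\tilde\sigma},u_{\tilde\sigma})}_2\leq C\norm{\sigma-\tilde\sigma}^{1/2}\norm{x^0}$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $\beta>0$ with $\norm{\sigma}\norm{S^{-1/2}}\leq\beta$ on $\cF$. Put $q:=n+m$ and
\begin{equation}\label{eq:normalize}
 w:=S^{1/2}\begin{pmatrix}x\\u\end{pmatrix},\quad w^0:=S^{1/2}\begin{pmatrix}x^0\\0\end{pmatrix},\quad \cE:=\tfrac1\beta[E,0]S^{-1/2},\quad\cA:=\tfrac1\beta[A,B]S^{-1/2}.
\end{equation}
The problem becomes
\begin{equation}\label{eq:ocp}
 \text{minimize }\norm{w}_2^2\quad\text{subject to}\quad\ddt(\cE w)=\cA w,\quad(\cE w)(0)=\cE w^0 .
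\end{equation}
With $R(s):=s\cE-\cA$, there is one $\mu\in(0,1]$ for the whole family such that
\begin{equation}\label{eq:margin}
 \norm{\cE}\leq1,\qquad\norm{\cA}\leq1,\qquad\forall\,s\in\overline{\C_+}\ \forall\,y\in\C^\ell:\ \norm{y^*R(s)}\geq\mu\norm{y}.
\end{equation}
From now on we use only~\eqref{eq:margin} and allow any $w^0\in\R^q$. The letter $K$ denotes constants that depend only on $\mu$.

Let $r:=\rank\cE$. After orthogonal changes of coordinates in $\R^\ell$ and $\R^q$, we have
\[
 \cE=\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad
 \cA=\begin{bmatrix}\cA_1\\\cA_2\end{bmatrix}=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},
\]
where $D\in\R^{r\times r}$ is diagonal and $0<D\leq I$. Partition $w=(z,w_2)$ and $w^0=(z^0,w^0_2)$ accordingly.

\begin{lemma}\label{lem:optimality}
Problem~\eqref{eq:ocp} has a unique minimizer $w$, and $\norm{w}_2^2=(z^0)^\top\widehat Pz^0$ for some $\widehat P>0$. There is a costate $\lambda=(\lambda_1,\lambda_2)$ with $\lambda_1=D^{-1}\widehat Pz$ and
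\begin{equation}\label{eq:os}
 \cE\dot w=\cA w,\qquad-\cE^\top\dot\lambda=w+\cA^\top\lambda .
\end{equation}
Both $w(t)$ and $\lambda(t)$ are fixed linear functions of $z(t)$, and $\dot z=A_{\mathrm c}z$ for a Hurwitz matrix $A_{\mathrm c}\in\R^{r\times r}$. Moreover, for all $t\geq0$,
\begin{equation}\label{eq:rellich}
 \norm{w(t)}\leq2\norm{\lambda_1(t)},\qquad\norm{\lambda(t)}\leq\tfrac4\mu\norm{\lambda_1(t)} .
\end{equation}
\end{lemma}

\begin{proof}
Insert $y^\top=(s^{-1}y_2^\top A_{21}D^{-1},\,y_2^\top)$ into~\eqref{eq:margin} and let $s\to+\infty$. Since $y^\top R(s)\to(0,-y_2^\top A_{22})$, we get
\begin{equation}\label{eq:a22}
 \norm{A_{22}^\top y_2}\geq\mu\norm{y_2}\quad\text{for all }y_2 .
\end{equation}
Hence $A_{22}$ has a right inverse $A_{22}^+$. If the columns of $N$ form a basis of $\ker A_{22}$, then the columns of
\[
 X:=\begin{bmatrix}I_r&0\\-A_{22}^+A_{21}&N\end{bmatrix}
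\]
form a basis of $\ker\cA_2$. The DAE is therefore equivalent to $w=X\begin{psmallmatrix}z\\v\end{psmallmatrix}$ together with the ODE $D\dot z=\cA_1X\begin{psmallmatrix}z\\v\end{psmallmatrix}$, $z(0)=z^0$. The integrand $\norm{w}^2$ is positive definite in $(z,v)$.

This ODE is stabilizable by the Hautus test. Indeed, if $y_1^*([sD,0]-\cA_1)X=0$ for some $s\in\overline{\C_+}$, then $y_1^*([sD,0]-\cA_1)=y_2^*\cA_2$ for some $y_2$. This means $(y_1^*,y_2^*)R(s)=0$, and so $y_1=0$.

Riccati theory (Lancaster \& Rodman, 1995, Ch.~16) now gives $\widehat P$ and a unique minimizer, generated by a stabilizing linear feedback. With $\lambda_1:=D^{-1}\widehat Pz$, the adjoint equation and the stationarity condition read
\[
 X^\top\Bigl(\begin{psmallmatrix}D\dot\lambda_1\\0\end{psmallmatrix}+w+\cA_1^\top\lambda_1\Bigr)=0 .
\]
The vector in brackets thus equals $-\cA_2^\top\lambda_2$ for a unique $\lambda_2$, which is linear in $z$. This proves~\eqref{eq:os}.

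By~\eqref{eq:os},
\[
 \ddt\bigl(\norm{w}^2+2\lambda^\top\cA w\bigr)=2\dot w^\top(w+\cA^\top\lambda)+2\dot\lambda^\top\cA w=-2\dot w^\top\cE^\top\dot\lambda+2\dot\lambda^\top\cE\dot w=0 .
\]
All functions decay and $\cA_2w=0$, so $\norm{w}^2=-2\lambda_1^\top\cA_1w$. This gives the first inequality in~\eqref{eq:rellich}. The lower block of the costate equation is $A_{22}^\top\lambda_2=-w_2-A_{12}^\top\lambda_1$. Hence~\eqref{eq:a22} yields $\norm{\lambda_2}\leq3\norm{\lambda_1}/\mu$, and the second inequality follows.
\end{proof}

All further estimates are expressed through the \emph{costate gain}
\[
 \kappa:=\max\{1,\norm{D^{-1}\widehat P}\}.
\]
To bound it independently of $D$, we use the matrix corona theorem of Fuhrmann and Vasyunin (Fuhrmann, 1968; see Treil \& Wick, 2005, for explicit constants), transferred conformally to $\C_+$. It states that for every $\nu>0$ there is $\gamma=\gamma(\ell,q,\nu)\geq1$ with the following property: each holomorphic $\Phi:\C_+\to\C^{\ell\times q}$ with $\nu^2I\leq\Phi\Phi^*\leq4I$ has a holomorphic right inverse $\Psi$ with $\norm{\Psi}\leq\gamma$ on $\C_+$.

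\begin{lemma}\label{lem:gain}
With $\gamma=\gamma(\ell,q,\mu/3)$, it holds that $\frac12D\leq\widehat P\leq\frac92\gamma^2D$ and $\kappa\leq(3\gamma)^{2r}$.
\end{lemma}

\begin{proof}
We may assume $r\geq1$. Along the minimizer, $\ddt(z^\top Dz)=2z^\top\cA_1w\geq-2\norm{w}^2$. Integration gives $D\leq2\widehat P$.

For the upper bound, put $M(s):=\diag(I_r+sD,\,I_{\ell-r})$ and $\Phi:=M^{-1}R$. On $\C_+$ we have $\norm{M^{-1}}\leq1$ and $\norm{sM^{-1}\cE}\leq1$, so $\norm{\Phi}\leq2$. Furthermore,
\[
 \norm{y^*M(s)}\leq\norm{y}+\norm{sy^*\cE}\leq2\norm{y}+\norm{y^*R(s)}\leq\tfrac3\mu\norm{y^*R(s)},
\]
that is, $\Phi\Phi^*\geq(\mu/3)^2I$. With $\Psi$ from the corona theorem, $\Psi M^{-1}$ is a right inverse of $R$ that is bounded by $\gamma$.

Let $f(t):=(\mathrm e^{-tD^{-1}}z^0,0)$ and $d:=\cE\dot f-\cA f$. Then $\norm{f}_2^2=\frac12(z^0)^\top Dz^0$, $\norm{d}_2\leq2\norm{f}_2$, and $R\hat f=\hat d+\cE w^0$. By the Paley--Wiener theorem, $\hat f-\Psi M^{-1}\hat d\in H^2$ is the transform of some $g\in\cL^2$ with $\norm{g}_2\leq3\gamma\norm{f}_2$. It satisfies $R\hat g=\cE w^0$. Dividing by $s$ shows that $\cE g(t)=\cE w^0+\int_0^t\cA g\dd\tau$ almost everywhere. Thus $\operatorname{Re}g$ is admissible in~\eqref{eq:ocp}, and $\widehat P\leq\frac92\gamma^2D$.

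This inequality between forms does not by itself bound $\norm{D^{-1}\widehat P}$, but it gives $\det(D^{-1}\widehat P)\leq(\frac92\gamma^2)^r$. On the other hand,~\eqref{eq:rellich} shows that $\norm{z^0}\leq\norm{w(0)}\leq2\norm{D^{-1}\widehat Pz^0}$. Hence all singular values of $D^{-1}\widehat P$ are at least $\frac12$, and the largest is at most $2^{r-1}(\frac92\gamma^2)^r\leq(3\gamma)^{2r}$.
\end{proof}

The next lemma is a known fact from model reduction (Zhou, Doyle, \& Glover, 1996). We recall the argument.

\begin{lemma}\label{lem:hankel}
Let $h(t)=C_0\mathrm e^{tA_0}b$, where $A_0\in\R^{r\times r}$ is Hurwitz and $b\in\R^r$. Then
\[
 \Bigl(\int_0^\infty\norm{h}\dd t\Bigr)^2\leq4r\int_0^\infty t\norm{h}^2\dd t\leq4r^2\sup_{\omega\in\R}\norm{\hat h(\mathrm i\omega)}^2 .
\]
\end{lemma}

\begin{proof}
Pass to a minimal balanced realization, whose two Gramians equal $\diag(\varsigma_1,\dots,\varsigma_k)$ with $k\leq r$. From $h(2t)=(C_0\mathrm e^{tA_0})(\mathrm e^{tA_0}b)$ and the Cauchy--Schwarz inequality, we get $\int\norm{h}\dd t\leq2\sum\varsigma_i$. Moreover, $\int t\norm{h}^2\dd t=\iint\norm{h(t+\tau)}^2\dd t\dd\tau=\sum\varsigma_i^2$. Finally, the $\varsigma_i$ are the singular values of the Hankel operator, whose norm is at most $\sup_\omega\norm{\hat h(\mathrm i\omega)}$.
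\end{proof}

Optimal trajectories can be arbitrarily fast. We now show that their size and their length remain bounded.

\begin{lemma}\label{lem:length}
The minimizer and its costate satisfy
\[
 \sup_{t\geq0}\norm{(w,\lambda)(t)}\leq K\kappa\norm{z^0},\qquad
 \int_0^\infty\norm{\dot w}\dd t\leq Kr\kappa\norm{z^0},\qquad
 \int_0^\infty t\norm{\dot w}^2\dd t\leq Kr\kappa^2\norm{z^0}^2 .
\]
\end{lemma}

\begin{proof}
With $\zeta:=(w,\lambda)$, system~\eqref{eq:os} reads $\mathcal J\dot\zeta=\mathcal H\zeta$, where
\[
 \mathcal J:=\begin{bmatrix}0&-\cE^\top\\\cE&0\end{bmatrix},\qquad\mathcal H:=\begin{bmatrix}I&\cA^\top\\\cA&0\end{bmatrix},\qquad\norm{\mathcal H}\leq2 .
\]
By~\eqref{eq:rellich}, $\norm{\zeta(0)}\leq6\kappa\norm{z^0}/\mu$. The Laplace transform $g(s)=s\hat\zeta(s)-\zeta(0)$ of $\dot\zeta$ is rational and strictly proper, has no poles in $\overline{\C_+}$, and satisfies
\[
 (s\mathcal J-\mathcal H)\,g(s)=\mathcal H\zeta(0).
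\]
For $\omega\in\R$, the matrix
\[
 \mathrm i\omega\mathcal J-\mathcal H=\begin{bmatrix}-I&R(\mathrm i\omega)^*\\R(\mathrm i\omega)&0\end{bmatrix}
\]
is Hermitian. Each of its eigenvalues is $-1$ or of the form $\frac12(-1\pm\sqrt{1+4\varsigma^2})$, where $\varsigma\geq\mu$ is a singular value of $R(\mathrm i\omega)$. Its inverse therefore has norm at most $2/\mu^2$. For $s=\mathrm i\omega\mathrm e^{\mathrm i\vartheta}$ with $|\vartheta|\leq\mu^2/8$, the matrix $\mathrm e^{-\mathrm i\vartheta}(s\mathcal J-\mathcal H)$ differs from it by at most $2|\vartheta|\leq\mu^2/4$. Hence $\norm{(s\mathcal J-\mathcal H)^{-1}}\leq4/\mu^2$ for these $s$. Together with the maximum principle in $\C_+$, this gives
\[
 \norm{g(s)}\leq8\mu^{-2}\norm{\zeta(0)}\qquad\text{for }|\arg s|\leq\varphi:=\pi/2+\mu^2/8 .
\]
The two integral bounds now follow from Lemma~\ref{lem:hankel} with $h=\dot w$.

In the same sector, $\norm{\hat\zeta(s)}\leq9\mu^{-2}\norm{\zeta(0)}/|s|$. For $t>0$, let $\Gamma_t$ consist of the rays $\arg s=\pm\varphi$, $|s|\geq1/t$, and the arc $|s|=1/t$, $|\arg s|\leq\varphi$. All poles of $\hat\zeta$ lie to the left of $\Gamma_t$, so
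\[
 \norm{\zeta(t)}=\norm[\Big]{\frac1{2\pi\mathrm i}\int_{\Gamma_t}\mathrm e^{st}\hat\zeta(s)\dd s}\leq\frac{9\norm{\zeta(0)}}{2\pi\mu^2}\int_{\Gamma_1}\frac{|\mathrm e^{s}|}{|s|}\,|\mathrm ds| .
\]
The last integral is finite and depends only on $\mu$.
\end{proof}

Two problems can now be compared directly, without connecting them by a path.

\begin{proposition}\label{prop:twopoint}
Let $(\cE,\cA)$ and $(\tilde\cE,\tilde\cA)$ satisfy~\eqref{eq:margin}, let $\rank\cE,\rank\tilde\cE\leq n$, and let both costate gains be at most $\kappa$. Put $\Delta:=\max\{\norm{\cE-\tilde\cE},\norm{\cA-\tilde\cA}\}$. Then the minimizers $w,\tilde w$ for the same $w^0$ satisfy
\[
 \bigl|\norm{w}_2^2-\norm{\tilde w}_2^2\bigr|+\norm{w-\tilde w}_2^2\leq Kn\kappa^2\,\Delta\,\norm{w^0}^2 .
\]
\end{proposition}

\begin{proof}
System~\eqref{eq:os} and the norm estimates above are invariant under orthogonal transformations, so we may return to common coordinates. Let $f$ be $w$ or $\tilde w$. The costate equation and integration by parts give
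\[
 \langle w,f\rangle_{\cL^2}=\lambda(0)^\top\cE f(0)+\int_0^\infty\lambda^\top(\cE\dot f-\cA f)\dd t .
\]
For $f=w$, this reads $\norm{w}_2^2=\lambda(0)^\top\cE w^0$. For $f=\tilde w$, we use $\tilde\cE\dot{\tilde w}=\tilde\cA\tilde w$ and $\tilde\cE(\tilde w(0)-w^0)=0$ to obtain
\begin{align*}
 \langle w,\tilde w\rangle_{\cL^2}-\norm{w}_2^2
 ={}&\lambda(0)^\top(\cE-\tilde\cE)(\tilde w(0)-w^0)\\
 &+\int_0^\infty\lambda^\top(\cE-\tilde\cE)\dot{\tilde w}\dd t-\int_0^\infty\lambda^\top(\cA-\tilde\cA)\tilde w\dd t .
\end{align*}
By Lemma~\ref{lem:length}, the first two terms have modulus at most $Kn\kappa^2\Delta\norm{w^0}^2$. For the third,~\eqref{eq:rellich} gives $\norm{\lambda}_2\leq4\kappa\norm{w}_2/\mu$. Since $\norm{\widehat P}\leq\norm{D}\kappa\leq\kappa$, both $\norm{w}_2^2$ and $\norm{\tilde w}_2^2$ are at most $\kappa\norm{w^0}^2$. Therefore
\[
 \bigl|\langle w,\tilde w\rangle_{\cL^2}-\norm{w}_2^2\bigr|\leq Kn\kappa^2\Delta\norm{w^0}^2 .
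\]
The same estimate holds with $w$ and $\tilde w$ interchanged. The difference and the sum of the two estimated quantities yield the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence, uniqueness, smoothness and the quadratic form of $V_\sigma$ follow from Lemma~\ref{lem:optimality}. By Lemma~\ref{lem:gain}, $\kappa$ is bounded on $\cF$. Thus Proposition~\ref{prop:twopoint} gives (iii) and (iv), and Lemma~\ref{lem:length} gives the integral bound in (ii).

For the decay, note that $\psi(t):=\int_t^\infty\norm{w}^2\dd\tau=z(t)^\top\widehat Pz(t)$ satisfies $\psi\leq\kappa\norm{w}^2=-\kappa\dot\psi$. Hence $\psi(t)\leq\kappa\mathrm e^{-t/\kappa}\norm{w^0}^2$. Tails of minimizers are minimizers, so Lemma~\ref{lem:length} gives $\norm{w(t+1)}\leq K\kappa\norm{w(\tau)}$ for $\tau\in[t,t+1]$. Squaring and integrating over $\tau$ yields $\norm{w(t+1)}^2\leq K\kappa^2\psi(t)$. On $[0,1]$, Lemma~\ref{lem:length} applies directly.

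For (i), put $\xi:=Ex^0$. With inverses taken on $\image E=\image\cE$, we have
\[
 (z^0)^\top Dz^0=\beta^{-2}\xi^\top(\cE\cE^\top)^{-1/2}\xi,\qquad(x^0)^\top|E|x^0=\xi^\top(EE^\top)^{-1/2}\xi .
\]
By~\eqref{eq:normalize}, $\cE\cE^\top$ lies between two fixed positive multiples of $EE^\top$. The map $M\mapsto M^{-1/2}$ reverses the order of positive definite matrices, so the two forms are comparable. Lemma~\ref{lem:gain} completes the proof.
\end{proof}

\subsection{Necessity and sufficiency of the rank condition}

For a single DAE, we obtain the following alternative.

\begin{theorem}\label{thm:dichotomy}
Let $\sigma=[E,A,B]\in\Sigma$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item If~\eqref{eq:rank} holds, then some neighbourhood of $\sigma$ in $\Sigma$ is uniformly stabilizable. In particular, $\tilde\sigma\mapsto P_{\tilde\sigma}$ is Lipschitz continuous there.
\item If~\eqref{eq:rank} fails, then for every $x^0\neq0$, every neighbourhood of $\sigma$ contains a system $\tilde\sigma$ with $V_{\tilde\sigma}(x^0)=\infty$.
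\end{enumerate}
\end{theorem}

\begin{proof}
(i) Otherwise there are $\sigma_k\to\sigma$, $s_k\in\overline{\C_+}$ and unit vectors $y_k\to y$ with $y_k^*[s_kE_k-A_k,B_k]\to0$. If $(s_k)$ has an accumulation point $s$, then $y^*[sE-A,B]=0$. If $|s_k|\to\infty$, then $y^*[E,B]=0$. Both contradict~\eqref{eq:rank}.

(ii) It suffices to find $[\tilde E,\tilde A,B]$ close to $\sigma$, $s\in\overline{\C_+}$ and $y\in\C^\ell$ such that
\[
 y^*[s\tilde E-\tilde A,B]=0,\qquad y^*\tilde Ex^0\neq0 .
\]
Indeed, every solution then satisfies $y^*\tilde Ex(t)=\mathrm e^{st}y^*\tilde Ex^0$ and does not belong to $\cL^2$.

Suppose that $y^\top[E,B]=0$ for a real unit vector $y$. Choose $\tilde A$ close to $A$ with $y^\top\tilde Ax^0\neq0$, and put $\tilde E:=E+\varepsilon yy^\top\tilde A$ and $s:=1/\varepsilon$ for small $\varepsilon>0$.

If instead $\rank[E,B]=\ell$, then $y^*[sE-A,B]=0$ for some $y\neq0$ and $s\in\overline{\C_+}$, and necessarily $y^*E\neq0$. Choose a real matrix $U$ close to $I_n$ with $y^*EUx^0\neq0$, and put $\tilde E:=EU$, $\tilde A:=AU$.
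\end{proof}

\begin{remark}\label{rem:sharp}
Let~\eqref{eq:rank} hold and $\rank E<\min\{\ell,n\}$. Choose unit vectors $v\in\ker E$ and $y\in\ker E^\top$, and put
\begin{equation}\label{eq:eps}
 \sigma_\varepsilon:=[E_\varepsilon,A,B],\qquad E_\varepsilon:=E+\varepsilon yv^\top .
\end{equation}
Then $|E_\varepsilon|=|E|+|\varepsilon|vv^\top$, and Theorem~\ref{thm:main}(i) gives $c|\varepsilon|\leq V_{\sigma_\varepsilon}(v)\leq C|\varepsilon|$ for small $|\varepsilon|$. Thus the terminal cost is not differentiable at any such $\sigma$. Since the minimizer for $\sigma$ and $x^0=v$ is zero, the exponent $1/2$ in Theorem~\ref{thm:main}(iv) cannot be improved either.
\end{remark}

For the Lipschitz estimate, positive definiteness of the weight can be relaxed by the familiar device of rotating the stage cost.

\begin{corollary}
Let $\sigma$ satisfy~\eqref{eq:rank}. Let $S=S^\top$ be positive definite on $\ker[E,0]$ and on $\ker[\mathrm i\omega E-A,-B]$ for all $\omega\in\R$, but possibly indefinite on $\R^{n+m}$. Then, near $(\sigma,S)$, the infimum~\eqref{eq:value} over solutions in $\cL^2$ is a quadratic form whose matrix is Lipschitz continuous in the system and the weight.
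\end{corollary}

\begin{proof}
Put $E_1:=[E,0]$ and $A_1:=[A,B]$. The stable system $\dot\xi=-\xi+(E_1+A_1)w$ with output $E_1w-\xi$ has the transfer function $Q(s)=(sE_1-A_1)/(s+1)$. By compactness, $S+kQ^*Q>0$ on $\mathrm i\R\cup\{\infty\}$ for some $k>0$. By the strict Kalman--Yakubovich--Popov lemma (Rantzer, 1996), there is therefore $Y=Y^\top$ such that
\[
 w^\top Sw+k\norm{E_1w-\xi}^2+2\xi^\top Y\bigl(-\xi+(E_1+A_1)w\bigr)
\]
is positive definite in $(\xi,w)$. Setting $\xi=E_1w$ shows that $S_Y:=S+E_1^\top YA_1+A_1^\top YE_1>0$.

Keep $Y$ fixed. For nearby data, $S_Y$ stays positive definite, and replacing $S$ by $S_Y$ lowers the cost of every solution in $\cL^2$ by $(Ex^0)^\top YEx^0$. The matrices $S_Y^{\pm1/2}$ depend smoothly on the data. Now use them in~\eqref{eq:normalize} and apply Theorem~\ref{thm:dichotomy}(i), Lemma~\ref{lem:gain} and Proposition~\ref{prop:twopoint}.
\end{proof}

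\subsection{Dependence on the dimension}

In the spectral norm, the Lipschitz constant of the map $E\mapsto|E|$ from Section~\ref{sec:abs} grows like $\log n$ (see Bhatia, 2010). General DAEs behave differently: the factor $n$ in Proposition~\ref{prop:twopoint} cannot be replaced by a smaller power. The Kreiss matrix theorem shows a similar phenomenon (Spijker, Tracogna, \& Welfert, 2003).

Let $S=I$, $\ell=m=n$, $\mu\in(0,1]$ and $\kappa\geq1$. Denote by $L_n(\mu,\kappa)$ the least Lipschitz constant of $\sigma\mapsto P_\sigma$ on the set of systems with
\[
 \norm{\sigma}\leq1,\qquad\mu(\sigma)\geq\mu,\qquad\forall\,x\in\R^n:\ \norm{P_\sigma x}\leq\kappa\norm{Ex}.
\]
The last condition says that the costate gain is at most $\kappa$.

\begin{theorem}\label{thm:dimension}
It holds that $L_n(\mu,\kappa)\leq K\kappa^2n$, where $K$ depends only on $\mu$. Conversely, for every $\alpha\in(0,1)$ there are $\mu$, $\kappa$ and $c_\alpha>0$ such that $L_n(\mu,\kappa)\geq c_\alpha n^\alpha$ for all $n$.
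\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:twopoint}. For the lower bound, put $\theta:=\alpha\pi/2$, $\mu:=\cos\theta$ and $\kappa:=1/(1-\sin\theta)$.

\emph{Step 1: systems with prescribed cost.} Let $\norm{A}\leq\sin\theta$ and $B:=(I-AA^\top)^{1/2}$. For an orthogonal matrix $O$ and $0<P\leq\frac12I$, put $Z:=O-A$ and $E:=ZP$. Then $\norm{\sigma}\leq1$, $\norm{Z^{-1}}\leq\kappa$, and $\mu(\sigma)\geq\mu$ because $B\geq\mu I$. Since $PE^{-1}=Z^{-1}$, the Riccati equation of $\dot x=E^{-1}(Ax+Bu)$ has at $P$ the residual
\[
 Z^{-1}A+A^\top Z^{-\top}-Z^{-1}BB^\top Z^{-\top}+I=Z^{-1}\bigl(OO^\top-AA^\top-BB^\top\bigr)Z^{-\top}=0 .
\]
Its positive definite solution is unique, so $P_\sigma=P=Z^{-1}E$. Thus $\sigma$ belongs to the set defining $L_n(\mu,\kappa)$.

\emph{Step 2: a fractional summation matrix.} Write $(1-\tau)^{-\alpha}=\sum_ka_k\tau^k$. The coefficients $a_k$ are positive and comparable to $(k+1)^{\alpha-1}$. Let $\Theta=(a_{j-k})\in\R^{n\times n}$ be the associated lower triangular Toeplitz matrix, which has unit diagonal. For $v\in\C^n$,
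\[
 v^*\Theta v=\frac1{2\pi}\int_0^{2\pi}(1-\mathrm e^{\mathrm i\phi})^{-\alpha}\Bigl|\sum_kv_k\mathrm e^{\mathrm ik\phi}\Bigr|^2\dd\phi ,
\]
and the first factor of the integrand has its argument in $(-\theta,\theta)$. Hence $H:=\frac12(\Theta+\Theta^\top)>0$ and $\Theta=H^{1/2}(I+J)H^{1/2}$, where $J=-J^\top$ and $\norm{J}\leq\tan\theta$. Moreover,
\[
 \norm{H}\geq\tfrac1n\mathbf 1^\top\Theta\mathbf 1=\sum_{k<n}(1-k/n)a_k\geq c_\alpha n^\alpha .
\]
The matrix $(I+J)H$ is similar to $\Theta$. By the real Schur decomposition, we may conjugate $J$ and $H$ with one orthogonal matrix so that $(I+J)H=I+M$ with $M$ strictly lower triangular.

\emph{Step 3: a curve of systems.} Put $b:=\cos^2\theta$ and $A:=I-b(I+J)$. Then $\norm{A}^2\leq(1-b)^2+b^2\tan^2\theta=\sin^2\theta$. For $\eta\in(0,\frac12)$, let $P_0:=\diag(\eta,\eta^2,\dots,\eta^n)$, and define the skew-symmetric matrix $\Omega:=b(P_0^{-1}M^\top-MP_0^{-1})$. By Step~1, for small $|t|$ the system with
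\[
 E(t):=(\mathrm e^{t\Omega}-A)(P_0+tH)
\]
has the cost matrix $P_0+tH$. We compute
\[
 E'(0)=\Omega P_0+b(I+M)=b\,(I+P_0^{-1}M^\top P_0).
\]
The entries of $P_0^{-1}M^\top P_0$ are $\eta^{j-i}M_{ji}$ for $j>i$, and zero otherwise. Since $b<1$, we get $\norm{E'(0)}\leq1$ for small $\eta$. Therefore $L_n(\mu,\kappa)\geq\norm{H}\geq c_\alpha n^\alpha$.
\end{proof}

\section{MPC: uniform exponential stability of the origin}\label{sec:mpc}

In terms of $Ex$, the terminal region of Ilchmann et al.\ (2022) is a sublevel set of $V_\sigma$. By Theorem~\ref{thm:main}(i), a fast state costs little even if it is large. This forces the level to be small, which restricts the slow states as well.

\begin{proposition}\label{prop:collapse}
Let~\eqref{eq:rank} hold, let $\rank E<\min\{\ell,n\}$, and let the set defined by~\eqref{eq:constraints} be bounded. Consider $\sigma_\varepsilon$ from~\eqref{eq:eps} for small $\varepsilon\neq0$. Let $\mathbb X$ be a sublevel set of $V_{\sigma_\varepsilon}$ such that every $x^0\in\mathbb X$ admits a solution satisfying~\eqref{eq:constraints}. Then $\norm{E_\varepsilon x^0}\leq C'|\varepsilon|^{1/2}$ on $\mathbb X$, where $C'$ is independent of $\varepsilon$ and $\mathbb X$.
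\end{proposition}

\begin{proof}
Choose $M>0$ such that~\eqref{eq:constraints} implies $\norm{x}\leq M$. Along every solution, $v^\top x=\varepsilon^{-1}y^\top E_\varepsilon x$ is continuous with initial value $v^\top x^0$. Hence $2Mv\notin\mathbb X$, and the level is less than $V_{\sigma_\varepsilon}(2Mv)\leq4CM^2|\varepsilon|$. The claim follows from
\[
 \norm{E_\varepsilon x^0}^2\leq\norm{E_\varepsilon}\,(x^0)^\top|E_\varepsilon|x^0\leq c^{-1}\norm{E_\varepsilon}V_{\sigma_\varepsilon}(x^0).\qedhere
\]
\end{proof}

We therefore define the terminal region by a second quadratic form, which is invariant under a rescaling of time.

\begin{definition}
Let $\mu(\sigma)>0$, and let $(x_\sigma,u_\sigma)$ be the unconstrained minimizer for $x^0$. Put
\begin{equation}\label{eq:region}
 W_\sigma(x^0):=\int_0^\infty t\,\norm{F\dot x_\sigma(t)+G\dot u_\sigma(t)}^2\dd t,\qquad
 \Xf:=\{x^0\in\R^n\mid4\rank(E)\,W_\sigma(x^0)\leq1\}.
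\end{equation}
\end{definition}

The set $\Xf$ is a possibly degenerate ellipsoid with $\Xf=\Xf+\ker E$. It is obtained from two Lyapunov equations. If $Fx_\sigma+Gu_\sigma=C_{\mathrm c}z$ and $\dot z=A_{\mathrm c}z$ as in Lemma~\ref{lem:optimality}, then $W_\sigma(x^0)=(z^0)^\top Y_2z^0$, where
\[
 A_{\mathrm c}^\top Y_1+Y_1A_{\mathrm c}=-A_{\mathrm c}^\top C_{\mathrm c}^\top C_{\mathrm c}A_{\mathrm c},\qquad A_{\mathrm c}^\top Y_2+Y_2A_{\mathrm c}=-Y_1 .
\]

\begin{theorem}\label{thm:mpc}
Let $\cF\subseteq\Sigma$ be uniformly stabilizable. There is $\rho>0$, depending only on $\cF$, $S$, $F$ and $G$, such that the following holds for all $\sigma\in\cF$ and $0<\delta\leq T$, with $\Xf$ given by~\eqref{eq:region}.
\begin{enumerate}[label=(\roman*)]
\item For $x^0\in\Xf$, the unconstrained minimizer satisfies~\eqref{eq:constraints} and remains in $\Xf$.
\item $\Xf$ contains the ball $\{x^0\mid\norm{x^0}\leq\rho\}$.
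\item If the problem in Step~2 has a feasible point of finite cost for $k=0$, then it has a unique minimizer for every $k$. The closed loop satisfies~\eqref{eq:constraints} and reaches $\Xf$ at some sampling instant. From then on, it coincides with the unconstrained minimizer.
\item For $\norm{x^0}\leq\rho$, the closed-loop solutions satisfy the estimates (ii) and (iv) of Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\chi:=Fx_\sigma+Gu_\sigma$. Since $\chi(t)\to0$, Lemma~\ref{lem:hankel} with $h=\dot\chi$ gives, for every $\tau\geq0$,
\[
 \norm{\chi(\tau)}^2\leq\Bigl(\int_0^\infty\norm{\dot\chi}\dd t\Bigr)^2\leq4\rank(E)\,W_\sigma(x^0)\leq1 .
\]
This implies~\eqref{eq:constraints}. Invariance follows from
\[
 W_\sigma(x_\sigma(\tau))=\int_\tau^\infty(t-\tau)\norm{\dot\chi(t)}^2\dd t\leq W_\sigma(x^0).
\]

(ii) Lemmas~\ref{lem:gain} and~\ref{lem:length} give $W_\sigma(x^0)\leq C''\norm{x^0}^2$ with one constant $C''$ for all of $\cF$.

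(iii) We follow the standard argument (Mayne, Rawlings, Rao, \& Scokaert, 2000). The integrated form of the DAE shows that the feasible set is closed and convex in $\cL^2(0,T)$, and that $(E\bar x)(T)$ is a continuous affine function on it. The objective is continuous and strongly convex, so a unique minimizer exists whenever this set is nonempty.

Let $\mathcal V_k$ be the optimal value in step $k$. Remove the first $\delta$ time units of the minimizer, and append the unconstrained minimizer for $\delta$ time units. By (i), the result is feasible in step $k+1$. By the Bellman equation for $V_\sigma$,
\[
 \mathcal V_{k+1}\leq\mathcal V_k-\int_{k\delta}^{(k+1)\delta}\begin{pmatrix}x\\u\end{pmatrix}^{\!\top}S\begin{pmatrix}x\\u\end{pmatrix}\dd t .
\]
Hence the closed-loop solution belongs to $\cL^2$. So do $Ex$ and its derivative, which implies $(Ex)(t)\to0$. By (ii), $E\Xf$ is a neighbourhood of the origin in $\image E$. Thus $(Ex)(k\delta)\in E\Xf$ for some $k$.

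At such an instant, the unconstrained minimizer is feasible by (i). By the Bellman equation, it minimizes the objective of Step~2 even in the absence of constraints. It is therefore implemented, and (i) allows us to repeat the argument.

(iv) By (ii), the preceding paragraph applies with $k=0$.
\end{proof}

By (i) and (ii), the maximal admissible sets (Gilbert \& Tan, 1991) of the unconstrained optimal closed loops also contain a common ball.

\section{Example}\label{sec:example}

Consider, for $\varepsilon\in[-1,1]$,
\[
 \frac{\mathrm d}{\mathrm dt}\begin{bmatrix}1&0\\0&\varepsilon\end{bmatrix}x(t)=\begin{bmatrix}-1&0\\0&0\end{bmatrix}x(t)+\begin{pmatrix}0\\1\end{pmatrix}u(t)
\]
with $S=I_3$ and $[F,G]=[I_3,-I_3]^\top$, that is, $|x_1|,|x_2|,|u|\leq1$. For $\varepsilon=0$, the pencil is singular and $x_2$ is free. For $\varepsilon\neq0$, the system is an ODE. The margin equals $1$ for all $\varepsilon$.

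For $\varepsilon\neq0$, the unconstrained minimizer is
\[
 x_1(t)=\mathrm e^{-t}x_1^0,\qquad x_2(t)=\mathrm e^{-t/|\varepsilon|}x_2^0,\qquad u(t)=-\operatorname{sgn}(\varepsilon)\,x_2(t),
\]
whereas $x_2=u=0$ for $\varepsilon=0$. In both cases,
\[
 V_\sigma(x)=\tfrac12x_1^2+|\varepsilon|\,x_2^2 ,
\]
which is Lipschitz continuous but not differentiable in $\varepsilon$.

Let $\varepsilon\neq0$. A sublevel set of $V_\sigma$ respects $|x_2|\leq1$ only if its level is at most $|\varepsilon|$. With such a terminal region, the first MPC problem is infeasible unless $|x_1^0|\leq\mathrm e^T\sqrt{2|\varepsilon|}$. For $T=0.3$ and $\varepsilon=10^{-6}$, this bound is below $0.002$.

In contrast, $W_\sigma(x)=\frac12x_1^2+x_2^2$, and~\eqref{eq:region} gives
\[
 \Xf=\{x\mid4x_1^2+8x_2^2\leq1\}\quad\text{for all }\varepsilon\neq0,\qquad\Xf=\{x\mid2x_1^2\leq1\}\quad\text{for }\varepsilon=0 .
\]
With $T=0.3$, every initial value $(x_1^0,0)$ with $|x_1^0|\leq0.67$ is then feasible for all $\varepsilon$.

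\section{Conclusions and open problem}

For a positive definite weight, the rank condition~\eqref{eq:rank} decides how the terminal cost of a DAE reacts to unstructured perturbations. If it holds, the cost is locally Lipschitz continuous across all changes of rank, index and regularity, although the equivalent ODE is not continuous. If it fails, the cost is infinite for arbitrarily close systems. In the first case, the terminal region~\eqref{eq:region} gives a common ball of attraction and a common decay estimate for all nearby models.

It remains open how the optimal value depends on the data when constraints are active. Some restriction on the initial value is necessary. For $\varepsilon\dot x=x+u$ with $|u|\leq1$ and $x^0=2$, the constrained infinite-horizon cost is zero for $\varepsilon=0$ and infinite for $\varepsilon>0$, although~\eqref{eq:rank} holds. A natural class to investigate consists of strictly feasible problems in which $x^0$ is the actual initial point of the nominal constrained minimizer.

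\end{document}
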